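\documentclass[10pt,a4paper]{article}
\usepackage[hscale=0.7,vscale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\cls}[1]{\textnormal{\textsc{#1}}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\paraNP}{\textnormal{para-NP}}
\newcommand{\paraD}{\textnormal{para-}\Delta^{\mathrm{P}}_2}
\DeclareMathOperator{\Th}{Th}
\DeclareMathOperator{\Vars}{Vars}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ok}{ok}
\newcommand{\pproblem}[4]{\begin{center}
\begin{tabular}{@{}lp{0.75\textwidth}@{}}
\emph{Problem:}&#1\\ \emph{Input:}&#2\\
\emph{Parameter:}&#3\\ \emph{Question:}&#4
\end{tabular}\end{center}}

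\title{A Short Proof of the Backdoor Theorems for Default Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the upper bounds of Fichte, Meier, and Schindler on strong backdoors for default theories in conjunctive normal form (CNF). Detection is fixed-parameter tractable for the Horn, Krom, monotone, and positive-unit target classes. Evaluation is in $\paraNP$ for the first two classes and in $\FPT$ for the last two, which improves the bound $\paraD$ for monotone CNF. The proof works on the input theory throughout and needs no correspondence between its extensions and those of reduced theories. The deterministic evaluation algorithm is doubly exponential in the backdoor size, and this is unavoidable under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

Everyday reasoning draws conclusions that further information may overturn. Reiter's default logic~\cite{Reiter} models this by rules $\frac{\alpha:\beta}{\gamma}$, which allow one to pass from $\alpha$ to $\gamma$ provided that $\beta$ is consistent with everything one finally believes. The belief sets that meet this circular requirement are the stable extensions. Deciding whether a propositional theory has one is $\Sigma^{\mathrm P}_2$-complete~\cite{Gottlob}. There are two sources of hardness: one has to choose the rules that may be used, and one has to answer classical implication questions to confirm the choice.

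Parameterised complexity offers a standard remedy for the second source. A strong backdoor~\cite{WGS} of a formula is a set of $k$ variables such that every assignment to them leaves a formula in a tractable target class. A satisfiability question then splits into $2^k$ easy ones. Fichte, Meier, and Schindler~\cite{FMS} defined such backdoors for default theories. Their main theorem places extension existence in $\paraNP$ when the parameter is the size of a given Horn backdoor. Its corollaries give $\paraNP$ for Krom, $\paraD$ for monotone, and $\FPT$ for positive-unit backdoors. A second theorem states that detection is in $\FPT$ for all four classes.

Their argument for evaluation forms $3^k$ reduced default theories, in which fresh variables record the rules that have been applied. It computes extensions of these theories, translates them back, and checks the resulting candidates against the input. That no extension is missed is the content of a transfer lemma~\cite[Lemma~4]{FMS}, which is derived from Reiter's stage construction and a series of invariance properties of implication.

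\paragraph{Related Work.}
All numbering and comparisons refer to the arXiv version of~\cite{FMS}; we have not consulted the later journal version~\cite{FMSjournal}. Several of the ideas below are known, and we prove them in the form in which we need them. Describing an extension by the justifications that are consistent with it is Niemel\"a's method of full sets~\cite{Niemela}. The resulting test is close to Rosati's extension check~\cite{Rosati}, which is also used in~\cite{FMS}. Deciding implication by running through the assignments to a backdoor is standard and appears as~\cite[Corollary~1]{FMS}. Testing justifications on a small set of models is in the spirit of Khardon and Roth~\cite{KR}. For detection we use the bounded search tree known from satisfiability~\cite{NRS,GS}. Backdoors have also been used to obtain $\paraNP$ bounds for abduction~\cite{PRS} and for disjunctive logic programs~\cite{FS}.

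\paragraph{Contribution.}
We prove all of the above bounds (Theorems~1 and~2 and Corollaries~3, 4, 6, and~7 of~\cite{FMS}) without considering extensions of reduced theories. Evaluation rests on one test, read off from Reiter's definition, that decides whether a set of rules describes a stable extension. For Horn and Krom backdoors we guess the set. For monotone and positive-unit backdoors we show that $2^{2^k}$ explicit sets suffice, so that the monotone case is even in $\FPT$. The stage construction, the invariance lemmas, the translation, and the transfer lemma all disappear. The only algorithms we import are those for Horn and Krom satisfiability.

Two further observations, which the proof does not use, explain the change of route. The transfer lemma fails as stated (Example~\ref{ex:transfer}), so the present proof also closes a gap. Moreover, the double exponential in our deterministic algorithm is necessary under the Exponential Time Hypothesis (Proposition~\ref{prop:lower}).

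\section{Preliminaries}

\paragraph{Parameterised Complexity.}
We write $n$ for the size of the input and $k$ for the parameter. The classes $\FPT$ and $\paraNP$ consist of the problems that can be decided in time $f(k)\cdot n^{O(1)}$, for a computable~$f$, by a deterministic and a nondeterministic algorithm, respectively~\cite{FG}. Giving the deterministic algorithm an NP oracle yields $\paraD$. We have $\FPT\subseteq\paraNP\subseteq\paraD$.

\paragraph{Propositional Logic.}
We treat clauses as sets of literals and CNF formulas as sets of clauses. Thus the union of CNF formulas is their conjunction, $\top=\emptyset$, and $\bot=\{\emptyset\}$. For a partial assignment $\theta$, the formula $\Phi[\theta]$ arises from $\Phi$ by removing the satisfied clauses and the false literals. By $\Th(E)$ we denote the set of all propositional consequences of~$E$.

Table~\ref{tab:classes} lists the four \emph{target classes} of~\cite{FMS}, and $\F$ always denotes one of them. A CNF formula belongs to $\F$ if all its clauses are $\F$-clauses. As in~\cite{FMS}, every subset of an $\F$-clause is an $\F$-clause.

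\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
class $\F$ & $\F$-clauses & obstructions\\
\midrule
\cls{horn} & at most one positive literal & two positive literals\\
\cls{krom} & at most two literals & three literals\\
\cls{monotone} & no negative literal & a negative literal\\
\cls{positive-unit} & empty, or a single positive literal & a negative literal; two literals\\
\bottomrule
\end{tabular}
\caption{The target classes. A clause is an $\F$-clause if and only if it contains no obstruction.}
\label{tab:classes}
\end{table}

\subsection{Default Logic}

A \emph{default theory} $T=\langle W,D\rangle$ consists of a CNF formula $W$ and a finite set $D$ of \emph{rules} $\frac{\alpha:\beta}{\gamma}$. The \emph{prerequisite} $\alpha$, the \emph{justification} $\beta$, and the \emph{conclusion} $\gamma$ are CNF formulas. If $W$ is given as several formulas, we take their conjunction. The \emph{clauses of $T$} are the clauses of $W$ and of all formulas in the rules.

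\begin{definition}[Reiter~\cite{Reiter}]\label{def:ext}
For a set $E$ of formulas, let $\Gamma(E)$ be the least deductively closed set that includes $W$ and contains $\gamma$ whenever $\frac{\alpha:\beta}{\gamma}\in D$, $\alpha\in\Gamma(E)$, and $\neg\beta\notin E$. The \emph{stable extensions} of $T$ are the sets $E$ with $\Gamma(E)=E$.
\end{definition}

\subsection{The Implication Problem}

Our algorithms ask questions of the form $\Phi\models\psi$ for CNF formulas $\Phi$ and $\psi$. These include satisfiability tests, by taking $\psi=\bot$. We will answer them by means of the following classical fact.

\begin{proposition}[\cite{DG,APT}]\label{prop:sat}
For each target class $\F$, satisfiability of formulas in $\F$ is decidable in polynomial time.
\end{proposition}

The references cover \cls{horn} and \cls{krom}. A formula in either of the other two classes is satisfiable unless it contains the empty clause.

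\section{Strong Backdoors}

We first recall the definition and restate it as a condition on single clauses.

\begin{definition}[{\cite[Definitions~2 and~3]{FMS}}]
Let $B\subseteq\Vars(T)$. For each $x\in B$ choose one of three operations: set $x$ to true, set $x$ to false, or delete the literals $x$ and $\neg x$ from all clauses. Apply the chosen operations to all formulas of $T$, and conjoin a fresh variable $y_i$ to the conclusion of the $i$th rule. The result is a \emph{reduct} of $T$. The set $B$ is a \emph{strong $\F$-backdoor} of $T$ if all formulas of all reducts belong to~$\F$.
\end{definition}

Let $C-B$ denote the clause $C$ without its literals over $B$. The next observation also underlies the detection algorithms of~\cite{FMS}.

\begin{lemma}\label{lem:clauses}
A set $B\subseteq\Vars(T)$ is a strong $\F$-backdoor of $T$ if and only if $C-B$ is an $\F$-clause for every clause $C$ of~$T$.
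\end{lemma}

\begin{proof}
The reduct that chooses deletion for every $x\in B$ contains all the clauses $C-B$. Conversely, each clause of each reduct is a subset of some $C-B$ or is one of the $\F$-clauses~$\{y_i\}$.
\end{proof}

From here on, the proof makes no use of reducts. The condition of Lemma~\ref{lem:clauses} holds for any collection of clauses of $T$, wherever in the theory they occur, and this makes implication easy.

\begin{lemma}\label{lem:imp}
Let a strong $\F$-backdoor $B$ of $T$ of size $k$ be given. For a set $\Phi$ of clauses of $T$ and a CNF formula $\psi$, one can decide $\Phi\models\psi$ in time $2^k\cdot n^{O(1)}$.
\end{lemma}

\begin{proof}
Treat each clause $C\in\psi$ separately. We have $\Phi\models C$ if and only if $\Phi[\theta]$ is unsatisfiable for every assignment $\theta$ to $B\cup\Vars(C)$ that falsifies $C$. There are at most $2^k$ such assignments, since their values on $\Vars(C)$ are forced. Each $\Phi[\theta]$ belongs to $\F$ by Lemma~\ref{lem:clauses}, so Proposition~\ref{prop:sat} applies.
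\end{proof}

The following example shows why we branch on $B$ inside each implication question, and not once for the whole theory: different justifications may need different assignments to~$B$.

\begin{example}\label{ex:transfer}
Let $W=\emptyset$ and $D=\{\frac{\top:x}{a},\frac{\top:\neg x}{b}\}$. Then $\Th(\{a,b\})$ is a consistent stable extension, and $B=\{x\}$ is a strong backdoor for all four classes. According to~\cite[Lemma~4]{FMS}, some consistent stable extension of some reduct should recover $\Th(\{a,b\})$, as the closure of $W$ and the original conclusions of the rules whose variable $y_i$ it contains. But setting $x$ to true turns the second justification into $\bot$, setting it to false does so for the first, and deleting it does so for both. The recovered sets are therefore $\Th(\{a\})$, $\Th(\{b\})$, and $\Th(\emptyset)$. None of them is stable, so \cite[Algorithm~2]{FMS} rejects this yes-instance.
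\end{example}

\section{Backdoor Evaluation}

We now turn to the main problem.

\pproblem{$\cls{EvalExt}(\cls{cnf}\to\F)$}
{A default theory $T=\langle W,D\rangle$ with a strong $\F$-backdoor $B$.}
{$k=|B|$.}
{Is there a consistent stable extension of $T$?}

The set $\Gamma(E)$ depends on $E$ only through the justifications that $E$ does not refute. We therefore search for a set of rules in place of a set of formulas. Put
\[
\ok(E):=\Bigl\{\tfrac{\alpha:\beta}{\gamma}\in D \Bigm| E\not\models\neg\beta\Bigr\},
\]
and note that $\ok(E)=\ok(\Th(E))$.

\begin{algorithm}[Testing a set $J\subseteq D$]\label{alg:test}\leavevmode
\begin{enumerate}
\item Set $\Phi:=W$.
\item While some unused rule $\frac{\alpha:\beta}{\gamma}\in J$ satisfies $\Phi\models\alpha$, use the first such rule: set $\Phi:=\Phi\cup\gamma$.
\item Accept if and only if $\ok(\Phi)=J$.
\end{enumerate}
\end{algorithm}

Write $\cl(J)$ for the final value of $\Phi$. Following Niemel\"a~\cite{Niemela}, we call $J$ \emph{full} if it is accepted, that is, if $\ok(\cl(J))=J$.

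\begin{lemma}\label{lem:full}
The stable extensions of $T$ are exactly the sets $\Th(\cl(J))$ with $J$ full.
\end{lemma}

\begin{proof}
Let $E$ be deductively closed and let $J=\ok(E)$, so that $J$ consists of the rules with $\neg\beta\notin E$. We claim that
\begin{equation}\label{eq:gamma}
\Gamma(E)=\Th(\cl(J)).
\end{equation}
Once the loop has stopped, $\Th(\Phi)$ has the closure properties in Definition~\ref{def:ext}, which gives ``$\subseteq$''. For ``$\supseteq$'', note that $\Th(\Phi)\subseteq\Gamma(E)$ holds initially and is preserved by the loop: if $\Phi\models\alpha$ for a rule in $J$, then $\alpha\in\Gamma(E)$ and hence $\gamma\in\Gamma(E)$.

If $E$ is stable and $J=\ok(E)$, then $E=\Th(\cl(J))$ by~\eqref{eq:gamma}, and so $\ok(\cl(J))=\ok(E)=J$. Conversely, if $J$ is full and $E=\Th(\cl(J))$, then $\ok(E)=J$, and \eqref{eq:gamma} gives $\Gamma(E)=E$.
\end{proof}

\begin{theorem}\label{thm:eval}
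The problem $\cls{EvalExt}(\cls{cnf}\to\F)$ is
\begin{enumerate}
\item in $\paraNP$ for $\F\in\{\cls{horn},\cls{krom}\}$, with nondeterministic time $2^k\cdot n^{O(1)}$;
\item in $\FPT$ for $\F\in\{\cls{monotone},\cls{positive-unit}\}$, with time $2^{2^k+k}\cdot n^{O(1)}$.
\end{enumerate}
The same holds if the extension is not required to be consistent.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:full}, we have to decide whether there is a full set $J$ with $\cl(J)$ satisfiable. If consistency is not required, we drop the last condition. For a given $J$, Algorithm~\ref{alg:test} and this condition involve polynomially many questions of the forms $\Phi\models\alpha$, $\Phi\cup\beta\models\bot$, and $\Phi\models\bot$. Each left-hand side is a set of clauses of $T$. By Lemma~\ref{lem:imp}, we can thus test $J$ in time $2^k\cdot n^{O(1)}$.

(1) Guess $J\subseteq D$ and test it.

(2) Let $M$ consist of the $2^k$ assignments to $\Vars(T)$ that make all variables outside $B$ true. By Lemma~\ref{lem:clauses}, these variables occur only positively in $T$. Hence every satisfiable set of clauses of $T$ has a model in $M$. For $S\subseteq M$ let
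\[
J_S:=\Bigl\{\tfrac{\alpha:\beta}{\gamma}\in D \Bigm| \text{some }\theta\in S\text{ satisfies }\beta\Bigr\}.
\]
Suppose that $J$ is full, and let $S$ be the set of models of $\cl(J)$ in $M$. For each justification $\beta$, the set $\cl(J)\cup\beta$ consists of clauses of $T$, so it is satisfiable if and only if some $\theta\in S$ satisfies $\beta$. Thus $J=\ok(\cl(J))=J_S$. It therefore suffices to test $J_S$ for the $2^{2^k}$ sets $S\subseteq M$, and each $J_S$ can be computed in time $2^k\cdot n^{O(1)}$.
\end{proof}

This completes the proof of the evaluation bounds; in particular, the monotone case is in $\paraD$. Recall that \cls{monotone} is a class of CNF formulas, as in~\cite[Table~1]{FMS}. Part~(2) makes no claim about arbitrarily nested monotone formulas with constants, for which extension existence is $\Delta^{\mathrm P}_2$-complete~\cite{BMTV}.

One might hope to replace the $2^{2^k}$ candidates in part~(2) by singly exponentially many, such as one for each reduct. We close the section with evidence against this. The Exponential Time Hypothesis (ETH)~\cite{IP} implies that satisfiability of 3-CNF formulas $\psi$ with $m$ variables cannot be decided in time $2^{o(m)}\cdot|\psi|^{O(1)}$.

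\begin{proposition}\label{prop:lower}
For each target class $\F$, no deterministic algorithm solves $\cls{EvalExt}(\cls{cnf}\to\F)$ in time $2^{O(k)}\cdot n^{O(1)}$ unless $\mathrm{P}=\mathrm{NP}$, or in time $2^{o(2^k)}\cdot n^{O(1)}$ unless ETH fails.
\end{proposition}

\begin{proof}
We use the familiar encoding of truth values by pairs of rules that block each other, and represent literals by rows of a truth table. Let $\psi$ be a 3-CNF formula with $m\ge1$ variables. Take a set $B$ of $k$ new variables, where $2m\le 2^k<4m$. Give each of the $2m$ literals $\ell$ over $\Vars(\psi)$ its own assignment $\theta_\ell$ to $B$. Let $t_\ell$ be the conjunction of the $k$ literals true under $\theta_\ell$, and let $C_\ell$ be the clause equivalent to $\neg t_\ell$. For a set $L$ of literals, $\Phi_L:=\{C_\ell\mid\ell\in L\}$ is falsified exactly by the $\theta_\ell$ with $\ell\in L$. Hence
\begin{equation}\label{eq:rows}
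\ell\in L\iff\Phi_L\models C_\ell\iff\Phi_L\models\neg t_\ell.
\end{equation}
Write $\bar\ell$ for the complement of $\ell$. Let $W=\emptyset$, and let $D$ consist of the rules
\[
\delta_\ell=\frac{\top:t_{\bar\ell}}{C_\ell}\quad\text{for each literal }\ell,
\qquad
\delta_K=\frac{\bigwedge_{\ell\in K}C_{\bar\ell}:\top}{\bot}\quad\text{for each clause }K\in\psi.
\]
This theory can be built in polynomial time. Since $B$ contains all its variables, $B$ is a strong $\F$-backdoor by Lemma~\ref{lem:clauses}.

Suppose that $J$ is full and $\cl(J)$ is satisfiable, and put $L=\{\ell\mid\delta_\ell\in J\}$. Then every $\delta_K$ lies in $J$ and none of them is used, so $\cl(J)=\Phi_L$. By fullness and~\eqref{eq:rows}, we have $\ell\in L$ if and only if $\bar\ell\notin L$. Thus $L$ is a truth assignment. It satisfies each clause $K$, since otherwise $\delta_K$ would have been used.

Conversely, let $L$ be the set of true literals of a model of $\psi$. Let $J$ consist of the $\delta_\ell$ with $\ell\in L$ and all $\delta_K$. By~\eqref{eq:rows}, no $\delta_K$ is used, so $\cl(J)=\Phi_L$. This formula is satisfied by $\theta_\ell$ for any $\ell\notin L$, and \eqref{eq:rows} gives $\ok(\Phi_L)=J$.

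By Lemma~\ref{lem:full}, the theory has a consistent stable extension if and only if $\psi$ is satisfiable. Both claims follow from $2^k<4m$.
\end{proof}

\section{Backdoor Detection}

It remains to find a backdoor when none is supplied.

\pproblem{$\cls{BdDetect}(\cls{cnf}\to\F)$}
{A default theory $T$ and an integer $k\ge0$.}
{$k$.}
{Is there a strong $\F$-backdoor of $T$ with at most $k$ variables?}

If the target were the class of all CNF formulas, the empty set would do. One algorithm handles the four classes of Table~\ref{tab:classes}.

\begin{theorem}\label{thm:detect}
For each target class $\F$, the problem $\cls{BdDetect}(\cls{cnf}\to\F)$ is in $\FPT$. A strong $\F$-backdoor of size at most $k$ can be found in time $3^k\cdot n^{O(1)}$ if one exists.
\end{theorem}

\begin{proof}
Start with $B=\emptyset$. If there is no clause $C$ of $T$ such that $C-B$ contains an obstruction, then $B$ is a backdoor by Lemma~\ref{lem:clauses}, and we output it. Otherwise pick one such obstruction. By the same lemma, every backdoor that includes $B$ contains one of its at most three variables. If $|B|=k$, abandon this branch; if not, branch on which of these variables to add to $B$. The search tree has depth at most $k$ and at most $3^k$ leaves, and each node takes polynomial time.
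\end{proof}

The base $3$ can be lowered by using specialised hitting set algorithms, as is done in~\cite{FMS}. Combining the two theorems removes the backdoor from the input.

\begin{corollary}
Parameterised by the size of a smallest strong $\F$-backdoor, the existence of a (consistent) stable extension of a CNF default theory is in $\paraNP$ for \cls{horn} and \cls{krom}, and in $\FPT$ for \cls{monotone} and \cls{positive-unit}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:detect} for $k=0,1,2,\dots$ until it returns a backdoor, and then apply Theorem~\ref{thm:eval}.
\end{proof}

\section{Conclusion}

A strong backdoor of a default theory makes implication tractable for every set of its clauses. Together with Reiter's definition, this already yields the $\paraNP$ bounds for Horn and Krom backdoors. For monotone and positive-unit backdoors, $2^k$ fixed assignments settle all consistency questions, and the guess can be replaced by a search through their subsets. Under ETH, the exponent $2^k$ in the resulting running time cannot be replaced by $o(2^k)$.

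The $\paraNP$ argument needs only a class that is defined clause by clause, is closed under taking subsets of clauses, and has a polynomial-time satisfiability test. It therefore covers dual-Horn formulas as well. It does not apply as it stands to classes such as renamable Horn, which are not closed under conjunction.

\end{document}
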